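# The cost of exactly evaluating kernel-smoothed information retrieval metrics

Claude

*Autonomous unpublished manuscript*

**Abstract** The smoothed NDCG of Chapelle and Wu, and its gradient with respect to the scores, can be computed in $O(m^2)$ operations for $m$ documents. We prove that this is optimal for exact evaluation in real arithmetic. The bound is unconditional and holds for every fixed non-constant binary labelling, even if arithmetic and sorting are free and any twice continuously differentiable function of two variables costs one unit. It extends to every positive kernel that is analytic on $(0,\infty)$ and decays faster than every exponential. When the gains are real inputs, we classify all positive analytic kernels. The untruncated measure can be evaluated at almost every input in $O(m^{2-\delta})$ operations, for some $\delta>0$, if and only if the kernel has a rational addition law. Every other such kernel needs $\Omega(m^2/\log m)$ operations.

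**Keywords** Learning to rank · Lower bounds · Kernel summation

## 1 Introduction

Retrieval measures depend on the document scores only through their order, so they are smoothed before being optimized by gradient descent. A common approach passes every difference of two scores through a kernel. SmoothRank (Chapelle and Wu 2010) does this with a Gaussian. Two of its stated merits are a gradient that costs $O(m^2)$ per query, against $O(m^3)$ for SoftRank (Taylor et al. 2008), and an approximation error of $O(\exp(-\mu/\sigma))$. Here $\mu$ is the smallest squared gap between scores and $\sigma$ is the smoothing parameter.

A formula with $m^2$ terms need not take $m^2$ operations to evaluate. With an exponential kernel, the same formula takes linear time after sorting. We ask whether the Gaussian has a shortcut too, and which kernels do. For positive kernels analytic on $(0,\infty)$, we prove three results about exact evaluation:

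1. SmoothRank has no shortcut. Truncated at rank $k$, its objective and its gradient each take $\Theta(mk)$ operations, for every $\sigma$ and every non-constant binary labelling (Corollary 2).
2. This cost is forced by the approximation rate. It applies to every kernel that decays faster than all exponentials, whereas each exponential rate can be attained in linear time after sorting (Sect. 5.2).
3. With real gains and no truncation, there are no intermediate exponents close to 2 for a given kernel: its cost is either $O(m^{2-\delta})$ or $\Omega(m^2/\log m)$, and a functional equation decides which (Corollary 1).

The lower bounds do not rule out fast evaluation to a fixed numerical tolerance.

## 2 Smoothed measures and their cost

Consider one query with distinct scores $f_1,\dots,f_m$ and gains $G_1,\dots,G_m$. Let $r(j)$ be the rank of document $j$ and let $D(r)=1/\log_2(1+r)$. We omit the normalization of the DCG, which does not depend on the scores. Gradients are taken with respect to the scores.

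A *kernel* is a real analytic function $K:(0,\infty)\to(0,\infty)$. The smoothing parameter is absorbed into $K$.

### 2.1 Soft indicators

Put $K_{jj}=1$ and $K_{ij}=K(|f_i-f_j|)$ for $i\ne j$. The measure truncated at $k\le m$ is

$$A=\sum_{j:\,r(j)\le k}D(r(j))\,\frac{\sum_iG_iK_{ij}}{\sum_iK_{ij}}.\tag{1}$$

For $K(t)=e^{-t^2/\sigma}$ this is Eq. (8) of Chapelle and Wu (2010).

### 2.2 Soft ranks

Suppose $K<1$. Put $K_{jj}=1$, $K_{ij}=K(f_j-f_i)$ if $f_i<f_j$, and $K_{ij}=1-K(f_i-f_j)$ if $f_i>f_j$. The measure is

$$A=\sum_jG_j\,D\Big(\sum_iK_{ij}\Big).\tag{2}$$

For this measure, $k$ denotes the number of nonzero gains. A Gaussian tail function gives the expected-rank smoothing discussed in Sect. 3 of Chapelle and Wu (2010). A logistic tail gives the smoothing of Wu et al. (2009) and Qin et al. (2010).

### 2.3 Programs

A *program* for a given $m$ is a finite tree of operations and sign tests. An operation takes at most two arguments, which are inputs, real constants or earlier results. It is either one of $+,-,\times,/$ or a *call* to a $C^2$ function defined on an open set. Each call may use a different function, chosen with knowledge of $m$, $K$ and any fixed gains. Cost is the largest number of operations on a path. Sign tests are not counted.

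A program is *locally correct* if it returns exactly $A$, or exactly its gradient, on some nonempty open set of inputs. Our lower bounds assume only local correctness. Direct evaluation of either measure and its gradient takes $O(mk)$ operations once the order is known.

## 3 Related work

Indicators like those in (1) reappear in Adams and Zemel (2011) and in SoftSort (Prillo and Eisenschlos 2020). Later work obtains near-linear cost by changing the smoothing, using projections (Blondel et al. 2020) or Laplace distributions (Struski et al. 2025). Tewari and Chaudhuri (2015) improved the dependence on $m$ in the generalization bound of Chapelle and Wu. We know of no earlier superlinear lower bound on the cost of (1) or (2).

Sums of Cauchy kernels can be computed exactly in $O(m\log^2m)$ operations (Gerasoulis 1988). Gaussian sums can be approximated in linear time at a fixed tolerance (Greengard and Strain 1991). The near-quadratic lower bounds of Backurs et al. (2017) and Alman et al. (2020) cover approximation, but they are conditional and need points of growing dimension. Scores lie on a line.

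Our counting arguments are classical. Transcendence degree bounds go back to Motzkin and Belaga (see Bürgisser et al. 1997, Chap. 5). Counting independent products is due to Shoup and Smolensky (1997), and counting derivatives of superpositions to Hilbert and Ostrowski (see Ostrowski 1920). Together with the algebraic independence of exponentials (Ax 1971), such methods readily give a quadratic bound for multiplying a generic Gaussian kernel matrix by an arbitrary vector. What we add is the recovery of the kernel values from a single normalized objective with fixed labels, the classification of kernels, and the link between cost and decay.

Our algorithm combines grouping with rectangular matrix multiplication, as in the polynomial method of Abboud et al. (2015).

## 4 Our approach

### 4.1 Addition laws

Call a function of $(x,y)$ *separable* if it is a finite sum of products $a(x)b(y)$ of analytic functions. Let $\kappa$ be analytic on $(0,\infty)$. An *addition law of degree $n$* for $\kappa$ is an identity

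$$\sum_{l=0}^nc_l(x,y)\,\kappa(x+y)^l=0\tag{3}$$

on an open rectangle in $(0,\infty)^2$, where the $c_l$ are separable and not all zero. This relaxes Weierstrass's notion of an algebraic addition theorem.

Let $\deg\kappa$ be the least such $n$, or $\infty$ if there is none. A law of degree 1 is called *rational*, since it writes $\kappa(x+y)$ as a quotient of separable functions.

**Proposition 1** *Let $\mathcal R$ be the real algebra generated by 1 and the translates $\kappa(\cdot+y)$, $y>0$. If $\kappa$ has a law of degree $n$, then it has one that holds on all of $(0,\infty)^2$ and whose factors $a,b$ all lie in $\mathcal R$.*

*Proof* Let (3) hold on $X\times Y$. Write $c_l=\sum_\alpha a_{l\alpha}(x)b_\alpha(y)$ with linearly independent $b_\alpha$. Consider the matrix with rows $y\in Y$ and columns $(l,\alpha)$ whose entries are the functions $x\mapsto b_\alpha(y)\kappa(x+y)^l$. These entries lie in $\mathcal R$.

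By (3), every maximal minor vanishes on an interval, and hence on $(0,\infty)$. Since $\mathcal R$ is an integral domain, the matrix annihilates a nonzero vector with entries in $\mathcal R$. Using this vector in place of $(a_{l\alpha})$ gives a law on $(0,\infty)\times Y$. Its coefficients are not all zero, because the $b_\alpha$ are independent. Now repeat the argument with $x$ and $y$ exchanged. □

### 4.2 Algorithm

We use two published results.

- For every $\varepsilon>0$, an $n\times\lfloor n^{0.17}\rfloor$ matrix and an $\lfloor n^{0.17}\rfloor\times n$ matrix can be multiplied in $O(n^{2+\varepsilon})$ operations (Coppersmith 1982).
- Reverse differentiation computes the gradient of a straight-line program at a constant multiple of its cost, given the derivatives of its operations (Baur and Strassen 1983).

**Theorem 1** *If $\deg K=1$, there is $\delta>0$ such that (1), (2) and their gradients can be computed in $O(m^{2-\delta})$ operations. Only $O(m\log m)$ of these are calls, all to $K$ or $K'$. The program is correct for all gains and all scores outside a closed null set.*

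*Proof* By Proposition 1 we can write $K(x+y)=P(x,y)/Q(x,y)$, where

$$P=\sum_{\alpha=1}^qa_\alpha(x)b_\alpha(y),\qquad Q=\sum_{\alpha=1}^qa_\alpha(x)d_\alpha(y)\not\equiv0.$$

Each factor costs $O(1)$ arithmetic operations and calls to $K$.

We first compute the sums $\sum_iw_iK(x_j+y_i)$ for at most $m$ points $x_j$ and at most $m$ points $y_i$.

1. Split the $y_i$ into blocks of size at most $g=\lfloor m^{1/(10q)}\rfloor$.
2. Regard $P(\cdot,y_i)$ and $Q(\cdot,y_i)$ as linear forms in indeterminates $a_1,\dots,a_q$. Add the weighted fractions of each block one at a time. The resulting numerator and denominator each have at most $(g+1)^q=O(m^{0.1})$ coefficients. This step costs $O(m^{1.1})$ in total.
3. Tabulate the corresponding monomials at every $x_j$, also in $O(m^{1.1})$ operations.
4. Evaluate all numerators and denominators by multiplying an $m\times O(m^{0.1})$ matrix by an $O(m^{0.1})\times O(m/g)$ matrix. This splits into $O(g)$ products with outer dimension $\lceil m/g\rceil$, so it costs $O(m^{2+\varepsilon}/g)$.
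5. Divide and sum over the blocks, in $O(m^2/g)$ operations.

With $\varepsilon=1/(110q)$, the total is $O(m^{2-\delta})$ for $\delta=1/(11q)$. It includes $O(m)$ calls.

Now sort the scores and let $\theta$ be the score of a median document. Handle the pairs containing that document directly. Pairs with $f_j>\theta>f_i$ have the form above, with $x_j=f_j-\theta$ and $y_i=\theta-f_i$. The opposite direction is symmetric. Recurse on the two halves.

Using the weights $1$ and $G_i$, this yields all the inner sums of (1) and (2) within the stated bounds. For each order of the scores, the denominators are nonzero analytic functions, so they vanish only on a null set. Reverse differentiation gives the gradient. □

## 5 Theoretical analysis

### 5.1 Lower bounds

**Theorem 2** *Consider either of the following settings.*

*(a) The measure is (1) or (2), the gains are a fixed non-constant vector in $\{0,1\}^m$, and $\kappa=K'$.*

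*(b) The measure is (1), the gains are real inputs, and $\kappa=K$.*

*If $\deg\kappa\ge2$ and $m\ge m_0$, every locally correct program uses at least $c\,mk/\log m$ operations, where $c>0$ and $m_0$ are absolute constants. If $\deg\kappa=\infty$, every locally correct program makes at least*

$$\frac{k(m-252)}{216}$$

*calls, however much arithmetic it performs.*

The proof is in Appendix 1. It shows that the second derivatives of $A$ determine $\Omega(mk)$ individual values of $\kappa$, given $O(k)$ further numbers. A short program expresses these derivatives through few parameters. This forces a relation among the values of $\kappa$, and any such relation yields an addition law.

Theorems 1 and 2(b) give the classification.

**Corollary 1** *For $k=m$ and real gains, the measure (1) can be computed at almost every input in $O(m^{2-\delta})$ operations, for some $\delta>0$, if and only if $K$ has a rational addition law. Otherwise it needs $\Omega(m^2/\log m)$ operations. The same holds for its gradient.*

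**Remark 1** The same classification applies to computing the $m$ kernel sums $\sum_{i\ne j}G_iK(|f_i-f_j|)$. The program of Theorem 1 computes them. Conversely, two runs with nearby gains $G$ and $G+\varepsilon\mathbf 1$ give all the inner sums of (1) by linearity.

### 5.2 Approximation error

**Theorem 3** *If a kernel satisfies $e^{Ct}K(t)\to0$ as $t\to\infty$ for every $C$, then $\deg K=\deg K'=\infty$.*

The proof is in Appendix 2. Combining it with Theorem 2(a) answers our first question.

**Corollary 2** *Let the kernel decay faster than every exponential, and fix any non-constant binary gains. Then exact evaluation of (1), of (2), or of either gradient takes $\Theta(mk)$ operations once the order is known, and $\Omega(mk)$ of them must be calls. In particular, this holds for SmoothRank and for the Gaussian expected-rank smoothing, at every $\sigma>0$.*

To read this as a trade-off, write $K(t)=K_0(t/\sqrt\sigma)$. Take two documents with gains $(1,0)$ and $f_1-f_2=\sqrt\mu$. The error of the untruncated measure (1) is

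$$(1-D(2))\,\frac{K_0(\sqrt{\mu/\sigma})}{1+K_0(\sqrt{\mu/\sigma})}.$$

Suppose this error is $O(\exp(-\mu/\sigma))$, or merely $O(\exp(-C\sqrt{\mu/\sigma}))$ for every $C$. Then Corollary 2 applies. No change of analytic kernel can therefore keep the approximation rate of SmoothRank and lower the order of its exact cost.

### 5.3 Special cases

**Exponential kernel** Number the documents by decreasing score. For $K(t)=e^{-Ct}$, the sums $S_j=\sum_{i<j}G_iK_{ij}$ in (1) obey the familiar recurrence

$$S_{j+1}=e^{-C(f_j-f_{j+1})}(S_j+G_j).$$

The sums over $i>j$ are similar. The cost is $O(m)$ after sorting, so the decay threshold in Corollary 2 is sharp.

**Logistic soft ranks** Here $K_{ij}=u_i/(u_i+u_j)$ for $i\neq j$, with $u_i=e^{f_i/\sigma}$. All the soft ranks come from one Cauchy matrix product, which costs $O(m\log^2m)$ (Gerasoulis 1988). The logistic and Gaussian versions of (2) thus have very different exact costs when $k$ is proportional to $m$.

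**A kernel of degree two** The kernel $K(t)=(1+t^2)^{-1/2}$ satisfies $(1+(x+y)^2)K(x+y)^2=1$. Suppose it had a rational law. By Proposition 1, for all but countably many $y$, the function $K(\cdot+y)$ would be rational in finitely many fixed translates. Choose $y$ different from their shifts. Continuation around $\sqrt{-1}-y$ changes the sign of $K(\cdot+y)$ and leaves those translates unchanged, a contradiction. So $\deg K=2$.

**Kernels outside our class** The function $\max(0,1-t)^3$ vanishes for large $t$, and prefix sums evaluate (1) with it in $O(m\log m)$ operations. Piecewise polynomial kernels can therefore escape the trade-off of Sect. 5.2.

## 6 Conclusion

The quadratic cost of SmoothRank is optimal for exact evaluation, and among positive analytic kernels it follows from the approximation rate alone. For real gains, a rational addition law characterizes the kernels for which (1) admits a polynomial saving.

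Two questions remain open. We do not know whether the factor $\log m$ can be removed when $1<\deg\kappa<\infty$. For fixed binary gains, our bounds also leave undecided the kernels with $\deg K'=1<\deg K$.

## Appendix 1: Proof of Theorem 2

Assume $\deg\kappa\ge2$ and $m\ge24$.

**Setup** At each sign test, the tested quantity is continuous on the current open set of inputs. It either vanishes identically or has a constant nonzero sign on a smaller open set. We may therefore restrict the inputs to an open box on which the program is correct, its path is fixed, and the scores have a fixed strict order. Let $\Omega$ be the corresponding box of scores. In setting (b), we fix the gains at one point of their box *after* taking derivatives.

On $\Omega$, both measures have the form

$$A=\sum_{j\in T}\Psi_j(v_j),\qquad v_j=(E_j,N_j)=\sum_iK_{ij}\,(1,G_i),\qquad|T|=k.$$

For (1), $T$ is the set of the top $k$ documents and $\Psi_j(E,N)=D(r(j))N/E$. For (2), $T$ is the set of relevant documents and $\Psi_j(E,N)=D(E)$.

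Let $p=\min(k,\lfloor m/5\rfloor)$. Choose disjoint sets of documents $I,J,L$ with

$$J\subseteq T,\qquad|J|=|L|=p,\qquad|I|=\lfloor m/5\rfloor.$$

In setting (a), choose them so that all documents of $I\cup L$ have the same gain $G$. This is possible because at least $2m/5$ documents outside $J$ share a gain. Put $M=|I||J|$, so that $M\ge mk/36$.

Let $\mathcal B$ be the ring of finite sums of products $\alpha\beta$, where $\alpha$ and $\beta$ are analytic on $\Omega$, $\alpha$ does not depend on the scores in $J$, and $\beta$ does not depend on those in $I$. It is an integral domain.

For $i\ne j$, write $K'_{ij}=\partial K_{ij}/\partial f_i$. For $(a,j)\in I\times J$, let $z_{aj}=K'_{aj}$ in setting (a) and $z_{aj}=K_{aj}$ in setting (b). In both cases $z_{aj}=\pm\kappa(|f_a-f_j|)$, with a sign that is constant on $\Omega$.

**Lemma 1** *If $n<\deg\kappa$, no nonzero polynomial $\Pi$ over $\mathcal B$, of degree at most $n$ in each variable, satisfies $\Pi(z)\equiv0$.*

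*Proof* Take a counterexample involving as few variables as possible. It involves at least one, say $Z_{aj}$. Write $\Pi=\sum_l\Pi_lZ_{aj}^l$. By minimality, some $\Pi_l(z)$ is nonzero at some point of $\Omega$. Freeze all scores except $f_a$ and $f_j$ at that point.

Every element of $\mathcal B$ becomes separable in $(f_a,f_j)$. Every other $z_{a'j'}$ depends on at most one of these two scores. Hence all the $\Pi_l(z)$ become separable, and they are not all zero.

Choose $\theta$ separating the ranges of $f_a$ and $f_j$, and put $x=|f_a-\theta|$ and $y=|f_j-\theta|$. The relation becomes an addition law for $\kappa$ of degree at most $n$, a contradiction. □

**Lemma 2** *The determinant $\Delta=\det(K'_{bj})_{b\in L,\,j\in J}$ is a nonzero element of $\mathcal B$.*

*Proof* It does not depend on the scores in $I$, so it lies in $\mathcal B$. Suppose it vanishes identically. Take a smallest square submatrix whose determinant vanishes identically, and one of its entries $K'_{bj}$.

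The cofactor of this entry does not involve $f_b$ or $f_j$, and it is not identically zero. Freeze the other scores where the cofactor is nonzero. The remaining terms of the determinant are separable in $(f_b,f_j)$. Thus $K'(x+y)$ is separable on a rectangle. Integrating in $x$ shows that $K(x+y)$ is separable too. So $\deg K=\deg K'=1$, contrary to assumption. □

**Recovering the kernel values** For $a\in I$ and $b\in L$, let $\partial_b=\partial/\partial f_b$. Let $\partial=\partial/\partial f_a$ in setting (a) and $\partial=\partial/\partial G_a$ in setting (b). Then

$$H_{ab}:=\partial\partial_bA=\sum_{j\in T}\Big[\Psi_j''(\partial v_j,\partial_bv_j)+\Psi_j'(\partial\partial_bv_j)\Big].\tag{4}$$

Introduce $7k$ *auxiliary quantities*. For each $j\in T$, these are the five first and second partial derivatives of $\Psi_j$ at $v_j$ and the two coordinates of $\partial v_j/\partial f_j$.

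Suppose first that $j\notin J$. Each of $\partial v_j$, $\partial_bv_j$ and $\partial\partial_bv_j$ either equals $\partial v_j/\partial f_j$ or depends only on $f_a,f_b,f_j$. In the latter case its coordinates lie in $\mathcal B$. These terms of (4) therefore sum to a polynomial $\rho_{ab}$ over $\mathcal B$, of degree at most 3 in the auxiliary quantities.

Suppose now that $j\in J$. Then $\partial\partial_bv_j=0$ and $\partial_bv_j=K'_{bj}(1,G_b)$. Also $\partial v_j$ equals $z_{aj}(1,G)$ in setting (a) and $z_{aj}(0,1)$ in setting (b). The term is therefore $\gamma_jz_{aj}K'_{bj}$, where

$$\gamma_j=\begin{cases}2D(r(j))(N_j-GE_j)/E_j^3&\text{in (a), for measure (1)},\\ D''(E_j)&\text{in (a), for measure (2)},\\ -D(r(j))/E_j^2&\text{in (b)}.\end{cases}$$

Each $\gamma_j$ is a fixed linear combination of auxiliary quantities and does not depend on $a$ or $b$. It never vanishes. In the first case, $0<N_j<E_j$ because the gains are not constant, while $G\in\{0,1\}$. In the second case, $D''>0$.

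For each $a\in I$, we have obtained the square linear system

$$\sum_{j\in J}K'_{bj}\,\gamma_jz_{aj}=H_{ab}-\rho_{ab}\qquad(b\in L).$$

Let $\Delta_{bj}\in\mathcal B$ be the cofactors of its matrix. On the nonempty open set where $\Delta\ne0$, Cramer's rule gives

$$z_{aj}=\frac1{\Delta\gamma_j}\sum_{b\in L}\Delta_{bj}\,(H_{ab}-\rho_{ab}).\tag{5}$$

Note that $H_{ab}$ is a second derivative of the program's output if it returns $A$, and a first derivative of an output if it returns the gradient.

**Counting operations** Suppose the path has $s$ operations. For each one, record its five first and second partial derivatives at its arguments. By induction with the chain rule, the first and second derivatives of the $t$-th result are polynomials in the recorded quantities, of degrees at most $t$ and $2t$ respectively.

Let $u$ list the recorded and auxiliary quantities, $\nu=5s+7k$ in all. By (5), on an open set,

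$$z_{aj}=P_{aj}(u)/Q(u),\qquad Q(u)\ne0,\tag{6}$$

where $P_{aj},Q\in\mathcal B[U_1,\dots,U_\nu]$ have degree at most $d=2s+m+3$.

Consider the $2^M$ polynomials

$$Q^{M-|S|}\prod_{(a,j)\in S}P_{aj},\qquad S\subseteq I\times J.$$

A linear dependence among them over $\mathcal B$ would give, through (6), a nonzero multilinear relation among the $z_{aj}$. This relation would hold on an open set, and hence on $\Omega$ by analyticity. Lemma 1 with $n=1$ excludes it.

The polynomials have degree at most $Md$, so they lie in a free $\mathcal B$-module of rank at most $(Md+1)^\nu$. Therefore

$$\frac{mk}{36}\le M\le(5s+7k)\log_2(Md+1).$$

If $s\le m^2$, the logarithm is $O(\log m)$ and the first claim follows for large $m$. If $s>m^2$, the claim is immediate.

**Counting calls** Suppose now that $\deg\kappa=\infty$ and that the path makes $s'$ calls. For each call, record its value and its five partial derivatives.

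By induction, every result and its first and second derivatives are quotients of polynomials in the inputs and the recorded quantities. The denominators do not vanish, since the program is defined on the box. The inputs lie in $\mathcal B$. Hence (6) holds with $\nu=6s'+7k$, now without a degree bound.

If $M>\nu$, the $M$ rational functions $P_{aj}/Q$ in $\nu$ indeterminates are algebraically dependent over the fraction field of $\mathcal B$. Clearing denominators and substituting $u$ gives a nonzero polynomial $\Pi$ over $\mathcal B$ with $\Pi(z)\equiv0$. This contradicts Lemma 1. So $6s'+7k\ge mk/36$, which is the second claim. □

## Appendix 2: Proof of Theorem 3

**Lemma 3** *Let $\kappa\not\equiv0$ have finite degree. There are $C,\eta>0$ such that, for arbitrarily large $x$, we have $|\kappa|\ge e^{-Cx}$ on some subinterval of $[x+1,x+3]$ of length $\eta$.*

*Proof* Let $\mathcal F$ be the field of quotients of separable functions on $(0,\infty)^2$. By Proposition 1, $\kappa(x+y)$ is algebraic over $\mathcal F$. Write its minimal equation as

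$$Q\kappa^n+P_1\kappa^{n-1}+\dots+P_n=0,\tag{7}$$

with separable coefficients. Here $Q\not\equiv0$. Also $P_n\not\equiv0$, by minimality and because $\kappa\not\equiv0$.

The derivation $\partial_x-\partial_y$ preserves $\mathcal F$ and annihilates $\kappa(x+y)$. Divide (7) by $Q$ and apply this derivation. The result is an equation of lower degree, so all its coefficients vanish. Thus each $P_l/Q$ is locally a function of $x+y$. Consequently

$$P_l(x+h,y)\,Q(x,y+h)=Q(x+h,y)\,P_l(x,y+h)\tag{8}$$

for small $h$, near any point where $Q\ne0$. By analyticity, (8) holds for all $x,y,h>0$.

The functions $P_l(x,\cdot)$ and $Q(x,\cdot)$ all lie in one finite-dimensional space $W$ of analytic functions. Give $W$ the supremum norm on $[1,3]$. A product of nonzero analytic functions cannot vanish on an interval. By compactness of the unit sphere, there is therefore $c>0$ with

$$c\,\|\varphi\|\|\psi\|\le\max_{1\le y\le2}|\varphi(y)\psi(y+1)|\le\|\varphi\|\|\psi\|\qquad(\varphi,\psi\in W).\tag{9}$$

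Discard the $P_l$ that vanish identically. For each remaining coefficient of (7), the set of $x$ at which it vanishes for all $y$ is countable. Choose $x_0\ge1$ so that $x_0+\mathbb N$ avoids these sets. For $x\in x_0+\mathbb N$, put

$$\lambda_l(x)=\|P_l(x,\cdot)\|\,/\,\|Q(x,\cdot)\|.$$

Equations (8) and (9) with $h=1$ give $c\le\lambda_l(x+1)/\lambda_l(x)\le1/c$. Hence there is $C_1$ such that

$$e^{-C_1x}\le\lambda_l(x)\le e^{C_1x}.$$

The derivatives of unit vectors of $W$ are uniformly bounded on $[1,3]$. So there is $\eta>0$ such that every $\varphi\in W$ satisfies $|\varphi|\ge\|\varphi\|/2$ on some subinterval of length $\eta$.

Take this interval for $\varphi=P_n(x,\cdot)$, and let $y$ lie in it. If $|\kappa(x+y)|\le1$, then (7) gives

$$\tfrac12\lambda_n(x)\le|\kappa(x+y)|\Big(1+\sum_{l<n}\lambda_l(x)\Big).$$

In all cases, therefore, $|\kappa(x+y)|\ge e^{-2C_1x}/(2n)$. Since $x\geq1$, this proves the lemma. □

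Now let $K$ decay faster than every exponential. Lemma 3 immediately gives $\deg K=\infty$.

Since $K$ is positive and tends to zero, $K'\not\equiv0$. If $\deg K'$ were finite, then $K'$ would have constant sign and magnitude at least $e^{-Cx}$ on the intervals of Lemma 3. At one endpoint of each such interval we would have $K\ge\eta e^{-Cx}$, contradicting the decay. □
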